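# Qualitative Decision Theory with Sugeno Integrals and Incomplete Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper removes completeness and finiteness from the Savage-style axiomatization of the Sugeno integral due to Dubois, Prade and Sabbadin. Their two dominance axioms are weakened and supplemented by a cut rule, which their own axioms imply. On simple acts, the resulting system characterizes unanimity among a family of Sugeno integrals, or equivalently one integral valued in a distributive lattice. One more axiom extends the lattice-valued representation to all acts. Sets of monotonic measures with a common utility function, and sets of possibility distributions, are obtained as special cases, with sharp bounds on the number of Sugeno integrals required. Finally, we show that unanimity among unrestricted Sugeno integrals has no finite first-order axiomatization once two consequences are incomparable.

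## 1 INTRODUCTION

The assumption that a decision-maker can compare any two options has been questioned at least since [Aumann 1962]. For expected utility, the effect of dropping it is well understood. The single criterion gives way to unanimity among several, built from a set of probabilities [Bewley 2002], a set of utility functions [Dubra, Maccheroni, & Ok 2004], or a set of pairs of both [Nau 2006, Galaabaatar & Karni 2013]. These results rest on the separation of convex sets, which is not available in an ordinal setting.

In qualitative decision theory, the role of expectation is played by the Sugeno integral. It was justified in terms of preference between acts by [Dubois, Prade, & Sabbadin 1998], for a complete preorder and finite sets of states and consequences. An axiomatization parallel to those of the Choquet integral was later given by [Chateauneuf, Grabisch, & Rico 2008]. Utility functions depending on the state or attribute were treated by [Greco, Matarazzo, & Słowiński 2004], [Bouyssou, Marchant, & Pirlot 2009] and [Couceiro et al. 2016]. As far as we know, all such axiomatizations of Sugeno preferences keep completeness, although poor information is the main reason for adopting a qualitative model.

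Partially ordered scales have been studied from another angle. [Zapico 1999] axiomatized possibilistic utilities for lotteries graded on distributive lattices. [Couceiro & Marichal 2010], [Cardin & Couceiro 2009] and [Halaš, Mesiar, & Pócs 2016] characterized Sugeno integrals among the functionals on a distributive lattice. In these works the lattice is given. When only a preference between acts is observed, the scale has to be constructed, and the indifference classes need not form a lattice at all.

In this paper we give necessary and sufficient axioms for an incomplete preference to be a unanimity of Sugeno integrals (Theorem 1). The theorem of Dubois, Prade and Sabbadin is the complete and finite case. We then treat acts with infinitely many consequences (Theorem 2), prove a qualitative counterpart of Bewley's theorem (Theorem 3), count the integrals needed (Theorem 4), and cover the possibilistic criteria (Theorem 5). Lastly, we show that for unrestricted utility functions, completeness on constant acts is exactly what makes a finite axiomatization possible (Theorem 6). We begin with the axioms to be weakened.

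## 2 THE AXIOMATICS OF DUBOIS, PRADE AND SABBADIN

Let $S$ be a nonempty set of states and $X$ a set of consequences, neither assumed finite. An act $f:S\to X$ is *simple* if it takes finitely many values. Except in Theorem 2, the preference $\preceq$ is a relation on the set $\mathcal F$ of simple acts. Thus $\mathcal F=X^S$ whenever $S$ or $X$ is finite.

A consequence is identified with the corresponding constant act, and $x\le_P y$ means $x\preceq y$. We write $f\le_P g$ if $f(s)\le_P g(s)$ for all $s$. The compound act $fAg$ equals $f$ on the event $A$ and $g$ elsewhere. The level sets of $f$ are $F_x=\{s: f(s)\ge_P x\}$, and those of $g,h$ are $G_x,H_x$. The operations $\wedge,\vee$ on acts are pointwise. The axioms of [Dubois, Prade, & Sabbadin 1998] are the following.

**Sav 1** *Ranking*: $\preceq$ is complete and transitive.

**WS 3** *Weak compatibility with constant acts*: $x\le_P y\Rightarrow xAh\preceq yAh$.

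**Sav 5** *Non triviality*: $x<_P y$ for some $x,y\in X$.

**RCD** *Restricted conjunctive dominance*: for $y\in X$, $f\prec g$ and $f\prec y\Rightarrow f\prec g\wedge y$.

**RDD** *Restricted disjunctive dominance*: for $y\in X$, $g\prec f$ and $y\prec f\Rightarrow g\vee y\prec f$.

A *monotonic measure* valued in a bounded lattice $L$ is a nondecreasing map $\sigma:2^S\to L$ with $\sigma(\emptyset)=0$ and $\sigma(S)=1$. Their theorem states that, for finite $S$ and $X$, these axioms yield a finite chain $L$, a function $\mu:X\to L$ and a monotonic measure $\sigma$ such that

$$f\preceq g\iff u(f)\le u(g),\qquad u(f)=\bigvee_{x\in X}\big(\mu(x)\wedge\sigma(F_x)\big).\tag{1}$$

We assume **Sav 5** throughout, and replace **Sav 1** by:

**Sav 1'** *Partial ranking*: $\preceq$ is reflexive and transitive.

Their dominance lemma survives this change.

**Lemma 1** *Under* **Sav 1'** *and* **WS 3**, *$f\le_P g$ implies $f\preceq g$ for simple acts.*

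*Proof.* Take a finite partition on whose cells both acts are constant, and turn $f$ into $g$ one cell at a time. □

Indifferent consequences are thus interchangeable, and we identify them. The operations $\wedge$ and $\vee$ make sense under the following condition, which holds in particular when consequences are totally ordered.

**Lat** *Lattice of consequences*: $(X,\le_P)$ is a lattice.

## 3 DECISION-MAKING WITH FAMILIES OF SUGENO INTEGRALS

Consider a decision-maker who hesitates between several evaluations, and states a preference only when they all agree.

**Definition 1** *Sugeno criteria*: A criterion consists of a chain $L$ with bounds $0<1$, a utility function $\mu:X\to L$ and a monotonic measure $\sigma:2^S\to L$. It evaluates a simple act by

$$u(f)=\max_{x\in f(S)}\min\big(\mu(x),\sigma(\{s:\mu(f(s))\ge\mu(x)\})\big).$$

A family of criteria $(u_i)$ *represents* $\preceq$ if $f\preceq g\iff u_i(f)\le u_i(g)$ for all $i$.

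The simplest criteria have $L=\{0,1\}$. They ask whether a satisfactory result is likely enough.

**Definition 2** *Tests*: A test is a pair $(Y,\mathcal U)$, where $Y\subseteq X$ and $\mathcal U$ is a family of events closed under supersets, containing $S$ but not $\emptyset$. It *accepts* $f$ if $f^{-1}(Y)\in\mathcal U$. It *respects* $\preceq$ if it accepts $g$ whenever it accepts $f$ and $f\preceq g$.

A set of tests represents $\preceq$ if and only if they all respect it and, whenever $f\not\preceq g$, one of them accepts $f$ and rejects $g$. For instance, stochastic dominance with respect to a probability $P$ is represented by the tests $(\{y:y\ge_P x\},\{A:P(A)\ge\alpha\})$, for $x\in X$ and $0<\alpha\le1$.

The following decomposition into levels is standard (see [Bouyssou, Marchant, & Pirlot 2009]). The *level tests* of a criterion are the pairs $(\{\mu\ge\lambda\},\{\sigma\ge\lambda\})$ for $\lambda>0$.

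**Lemma 2** *(a) $u(f)\ge\lambda$ if and only if the level test at $\lambda$ accepts $f$. Hence a family of criteria represents the same relation as the set of its level tests.*

*(b) Let $(Y_k,\mathcal U_k)$ be tests indexed by a nonempty chain $K$, both components being nonincreasing in $k$. There is a criterion with $u(f)=\{k:(Y_k,\mathcal U_k)\text{ accepts }f\}$, whose scale and utility function depend only on $K$ and the $Y_k$.*

*Proof.* (a) Let $A=\{s:\mu(f(s))\ge\lambda\}$. If $u(f)\ge\lambda$, monotonicity gives $\sigma(A)\ge\lambda$. If $\sigma(A)\ge\lambda$, then $A\neq\emptyset$, and an $x\in f(A)$ of least utility shows that $u(f)\ge\lambda$.

(b) Let $L$ be the chain of initial segments of $K$. Put $\mu(x)=\{k:x\in Y_k\}$ and $\sigma(A)=\{k:A\in\mathcal U_k\}$, and apply (a) with $\lambda=\{j:j\le k\}$. □

We shall need to recognize tests from the acts they accept. A set $T$ of acts is *$Y$-determined* if $h\in T$ and $h^{-1}(Y)\subseteq h'^{-1}(Y)$ imply $h'\in T$. A set $Y\subseteq X$ is *proper* if $\emptyset\ne Y\ne X$. Under **Lat**, it is *prime* if its indicator function preserves $\wedge$ and $\vee$. In a chain, the prime sets are the upper sets.

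**Lemma 3** *Let $Y$ be proper.*

*(a) A $Y$-determined set $T$ with $\emptyset\ne T\ne\mathcal F$ is the acceptance set of a test $(Y,\mathcal U)$.*

*(b) If $Y$ is prime and $h^{-1}(Y)\subseteq h'^{-1}(Y)$, then $h\wedge a\le_P h'\vee b$ for some $a\in Y$ and $b\notin Y$.*

*Proof.* (a) Every event is of the form $h^{-1}(Y)$, so $\mathcal U=\{h^{-1}(Y):h\in T\}$ has the required properties.

(b) The set $Y$ is closed under $\wedge$ and its complement under $\vee$. Choose $a\in Y$ below all values of $h'$ in $Y$, and $b\notin Y$ above all values of $h$ outside $Y$. In each state, $a\le_P h'(s)$ or $h(s)\le_P b$. □

Let us now see which axioms hold. Unanimity may violate **RCD**. With two states and $X=\{0,1,2\}$, pointwise dominance is a unanimity of two criteria, and $g=(2,0)$, $y=1$, $f=(1,0)$ is a counterexample. We therefore use weak versions of the dominance axioms, together with a third condition. In all three, $y$ is a constant act.

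**WCD** *Weak conjunctive dominance*: $f\preceq g$ and $f\preceq y\Rightarrow f\preceq g\wedge y$.

**WDD** *Weak disjunctive dominance*: $g\preceq f$ and $y\preceq f\Rightarrow g\vee y\preceq f$.

**Cut** *Cut at a consequence*: $f\wedge y\preceq g$ and $f\preceq g\vee y\Rightarrow f\preceq g$.

To interpret **Cut**, let $f$ and $g$ be two crops and $y$ a level of income. The first premise says that $g$ is at least as good once the gains of $f$ above $y$ are taken away. The second says that $g$ is at least as good once it is insured against incomes below $y$. So $f$ has no advantage on either side of $y$, and the axiom concludes that it has none at all. Formally, this is Gentzen's cut rule.

**Proposition 1** *Assume* **Lat**. *If $\preceq$ is represented by criteria whose utility functions preserve $\wedge$ and $\vee$, it satisfies* **Sav 1'**, **WS 3**, **WCD**, **WDD** *and* **Cut**.

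*Proof.* By Lemma 2, $\preceq$ is represented by tests with $Y$ prime. Such a test is monotonic for $\le_P$. It accepts $f\wedge y$ if and only if it accepts both $f$ and $y$, and it accepts $f\vee y$ if and only if it accepts one of them. This gives the first four axioms. Now assume the premises of **Cut**, and let a test accept $f$. If it accepts $y$, it accepts $f\wedge y$, hence $g$. If it rejects $y$, it accepts $g$ because it accepts $g\vee y$. □

The new axioms follow from the original ones, even without completeness.

**Proposition 2** *Under* **Sav 1'**, **WS 3** *and* **Lat**, *axioms* **RCD** *and* **RDD** *imply* **WCD**, **WDD** *and* **Cut**.

*Proof.* We have $g\wedge y\preceq g$ and $g\wedge y\preceq y$. If both were strict, **RCD** would give $g\wedge y\prec g\wedge y$. So $g\wedge y$ is indifferent to $g$ or to $y$, which yields **WCD**. The case of **WDD** is dual. Under the premises of **Cut**, either $f\sim f\wedge y\preceq g$, or $y\sim f\wedge y\preceq g$. In the second case $f\preceq g\vee y\preceq g$ by **WDD**. □

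In the functional characterizations recalled in the introduction, monotonicity and homogeneity for $\wedge$ and $\vee$ suffice. Their counterparts for preferences do not.

**Proposition 3** **Cut** *does not follow from* **Sav 1'**, **WS 3**, **WCD** *and* **WDD**, *even when $X$ is a chain.*

*Proof.* Take two states and $X=\{0,1,2\}$, and let $|f|$ be the sum of the two values of $f$. Put $f\preceq g$ if $f=g$, or $|f|\le1$, or $|g|\ge3$. This preorder extends pointwise dominance and ranks the constants strictly. For **WCD**, only the case $f=y=1$ needs checking, and there $1\preceq g$ forces $g\wedge1=1$. The case of **WDD** is symmetric. But **Cut** fails for $f=(2,0)$, $g=(0,2)$, $y=1$. □

## 4 AXIOMATIZATION OF INCOMPLETE SUGENO PREFERENCES

We now show that the conditions of Proposition 1 are sufficient.

**Theorem 1** *Axiomatization without completeness: Let $S$ and $X$ be arbitrary, and assume* **Lat**. *The following are equivalent.*

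*(i) $\preceq$ satisfies* **Sav 1'**, **WS 3**, **WCD**, **WDD** *and* **Cut**.

*(ii) $\preceq$ is represented by a family of Sugeno criteria whose utility functions preserve $\wedge$ and $\vee$.*

*(iii) Formula (1) holds for a bounded distributive lattice $L$, a map $\mu:X\to L$ preserving $\wedge$ and $\vee$, and a monotonic measure $\sigma:2^S\to L$.*

*When consequences are totally ordered, the condition on the utility functions in (ii) is automatic.*

The last sentence holds because $u(x)=\mu(x)$, so that every utility function in a representing family is nondecreasing. Proposition 1 gives (ii) ⇒ (i). The rest of the proof takes five steps, of which the first four assume (i). Step 1 adapts the usual maximality argument for entailment relations [Scott 1974, Cederquist & Coquand 2000].

For a proper prime set $Y$, define

$$h\sqsubseteq_Y h'\iff h\wedge a\preceq h'\vee b\ \text{ for some }a\in Y,\ b\notin Y.$$

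By Lemma 1, this relation contains $\preceq$. Moreover, a witness $a$ may be lowered within $Y$, and a witness $b$ may be raised outside $Y$.

**Step 1.** *If $f\not\preceq g$, then $f\not\sqsubseteq_Y g$ for some proper prime $Y$.*

Consider the pairs $(I,J)$ of a nonempty filter and a nonempty ideal of $X$ such that

$$f\wedge a\not\preceq g\vee b\quad\text{for all }a\in I,\ b\in J.$$

One such pair is generated by an upper bound of $f(S)$ and a lower bound of $g(S)$. By Zorn's lemma there is a maximal pair. Its members are disjoint, since $f\wedge y\preceq g\vee y$ for every $y$.

Suppose that $y\notin I\cup J$. By maximality, there are $a_1,a_2\in I$ and $b_1,b_2\in J$ with

$$f\wedge a_1\wedge y\preceq g\vee b_1,\qquad f\wedge a_2\preceq g\vee b_2\vee y.$$

Both relations remain true with $a=a_1\wedge a_2$ and $b=b_1\vee b_2$ in place of the $a_i$ and $b_i$. Then **Cut** gives $f\wedge a\preceq g\vee b$, a contradiction. So $J$ is the complement of $I$, and $Y=I$ is as required.

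**Step 2.** *Each $\sqsubseteq_Y$ is transitive.*

For $z,a,b\in X$, put $p=(z\vee b)\wedge a$ and $q=(z\wedge a)\vee b$. Then $p\wedge z\le_P q$ and $p\le_P q\vee z$, so $p\le_P q$ by **Cut**.

Now let $h\sqsubseteq_Y h'\sqsubseteq_Y h''$, and choose common witnesses, so that $h\wedge a\preceq h'\vee b$ and $h'\wedge a\preceq h''\vee b$. Using in turn **WCD**, the inequality just proved in every state, and **WDD**, we get

$$h\wedge a\ \preceq\ (h'\vee b)\wedge a\ \preceq\ (h'\wedge a)\vee b\ \preceq\ h''\vee b .$$

**Step 3.** *(ii) holds, with tests whose sets $Y$ are proper and prime.*

Let $f\not\preceq g$, take $Y$ from Step 1, and put $T=\{h:f\sqsubseteq_Y h\}$. This set contains $f$ but not $g$. By Step 2 it is upward closed for $\sqsubseteq_Y$, hence for $\preceq$, and it is $Y$-determined by Lemma 3(b). By Lemma 3(a), it is the acceptance set of a test. This test respects $\preceq$, accepts $f$ and rejects $g$.

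**Step 4.** *(iii) holds.*

For any test with $Y$ prime,

$$f^{-1}(Y)\in\mathcal U\iff F_x\in\mathcal U\text{ for some }x\in Y.\tag{2}$$

Indeed, $F_x\subseteq f^{-1}(Y)$ for all $x\in Y$. If $f^{-1}(Y)\neq\emptyset$, equality holds when $x$ is the meet of the values of $f$ in $Y$.

Let $L$ be the power set of the set of tests of Step 3. Let $\mu(x)$ be the set of tests with $x\in Y$, and $\sigma(A)$ the set of tests with $A\in\mathcal U$. By (2), the value $u(f)$ in (1) is the set of tests accepting $f$.

**Step 5.** *(iii) implies (ii).*

The join in (1) reduces to a finite one: when $F_x\ne\emptyset$, we may raise $x$ to $\bigwedge f(F_x)$ without changing $F_x$. A prime filter $\mathfrak p$ of $L$ defines a test $(\mu^{-1}(\mathfrak p),\sigma^{-1}(\mathfrak p))$ whose first component is prime. By (2), this test accepts $f$ if and only if $u(f)\in\mathfrak p$. By the prime filter theorem, $u(f)\le u(g)$ if and only if every prime filter containing $u(f)$ contains $u(g)$. So these tests represent $\preceq$. □

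**Remark:** The theorem of Dubois, Prade and Sabbadin follows. Their axioms imply (i) by Proposition 2. In Step 4 we have $\mu(x)=u(x)$ and $\sigma(A)=u(x^*Ax_*)$, where $x^*$ and $x_*$ are the best and worst consequences. So $\mu$ and $\sigma$ take their values in $u(\mathcal F)$, which is a finite chain under their assumptions. In general $\mu(x)$ and $\sigma(A)$ may be incomparable. Thus Theorem 1 also relaxes the commensurability of utility and uncertainty, which these authors single out as a strong assumption.

For acts with infinitely many values, one more axiom is used. Let $f_x=xF_xx_*$ be the bet that $f$ reaches the level $x$.

**Sup** *An act is the least upper bound of its bets*: $f\preceq g\iff f_x\preceq g$ for all $x\in X$.

**Theorem 2** *Arbitrary acts: Let $\preceq$ be a relation on the whole of $X^S$ for which $X$ is a chain with bounds $x_*,x^*$. It satisfies* **Sav 1'**, **WS 3**, **WCD**, **WDD**, **Cut** *and* **Sup** *if and only if (1) holds for a complete distributive lattice $L$, a monotonic measure $\sigma$, and a nondecreasing $\mu$ with $\mu(x_*)=0$, such that meet with each $\mu(y)$ distributes over arbitrary joins.*

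*Proof.* Given such a representation, $u$ is monotonic and $u(y)=\mu(y)$. Separating the terms with $x\le_P y$ from the others in (1) gives

$$u(f\wedge y)=u(f)\wedge\mu(y),\qquad u(f\vee y)=u(f)\vee\mu(y),\qquad u(f_y)=\mu(y)\wedge\sigma(F_y).$$

The axioms follow, **Cut** being a consequence of distributivity.

Conversely, assume the axioms. If $f\le_P g$, then $f_x\preceq g_x\preceq g$ for all $x$, so $f\preceq g$. Steps 1 and 2 above used simplicity only for this dominance property and to bound the acts. Hence the $\sqsubseteq_Y$ are preorders on $X^S$ whose intersection is $\preceq$.

Give the set of proper upper sets of $X$ the topology with base $O(a,b)=\{Y:a\in Y,\ b\notin Y\}$. Each $O(y,x_*)$ is also closed, its complement being $O(x^*,y)$. By the definition of $\sqsubseteq_Y$, the set $\Delta(f,g)=\{Y:f\not\sqsubseteq_Y g\}$ is closed. It is empty exactly when $f\preceq g$. Furthermore,

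$$\Delta(f\wedge a,g\vee b)=\Delta(f,g)\cap O(a,b).\tag{3}$$

Indeed, if $Y\in O(a,b)$, then $f\wedge a$ is $\sqsubseteq_Y$-equivalent to $f$, and $g\vee b$ to $g$. If $a\notin Y$, the witnesses $(x^*,a)$ show that $f\wedge a\sqsubseteq_Y g\vee b$. If $b\in Y$, the witnesses $(b,x_*)$ do so.

Let $L$ be the product, over all acts $g$, of the lattices of closed subsets of $\Delta(x^*,g)$. It is complete and distributive, and joins are closures of unions. Put $U(f)=(\Delta(f,g))_g$. If $f\preceq f'$, then $U(f)\le U(f')$ by transitivity of the $\sqsubseteq_Y$. The converse follows by looking at the coordinate $g=f'$.

Define $\mu(x)=U(x)$ and $\sigma(A)=U(x^*Ax_*)$. Then $\mu$ is nondecreasing, $\mu(x_*)=0$, and $\sigma$ is a monotonic measure. By (3), meet with $\mu(y)$ is intersection with the open and closed set $O(y,x_*)$ in every coordinate. It therefore distributes over all joins, and $U(f_x)=\mu(x)\wedge\sigma(F_x)$.

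It remains to prove that $\Delta(f,g)$ is the closure of $\bigcup_x\Delta(f_x,g)$. It contains this closure because $f_x\preceq f$. Let $Y$ lie outside the closure, and let $O(a,b)$ be a neighborhood of $Y$ missing every $\Delta(f_x,g)$. By (3), $f_x\wedge a\preceq g\vee b$ for all $x$. Since $(f\wedge a)_x\le_P f_x\wedge a$, axiom **Sup** gives $f\wedge a\preceq g\vee b$. Hence $Y\notin\Delta(f,g)$. □

## 5 FROM FAMILIES OF CRITERIA TO SETS OF MONOTONIC MEASURES

We return to simple acts and suppose that $X$ is a chain. The criteria of Theorem 1 may have different utility functions. In Bewley's model, tastes are fixed and only beliefs are imprecise. The following axiom captures the difference.

**CS** *Constant separation*: if $x<_P y$, then $f\wedge y\preceq x\Rightarrow f\preceq x$, and $y\preceq f\vee x\Rightarrow y\preceq f$.

It says that a ceiling strictly above a sure result, or a floor strictly below it, does not affect the comparison with that result.

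**Theorem 3** *Common utility function: Let $X$ be a chain. The relation $\preceq$ is represented by criteria sharing the same scale $L$ and the same utility function $\mu$ if and only if it satisfies* **Sav 1'**, **WS 3**, **WCD**, **WDD**, **Cut** *and* **CS**. *If $X$ is finite, one may take $L=X$ and $\mu$ the identity.*

*Proof.* A common $\mu$ must be strictly increasing. Then **CS** follows from $u(f\wedge y)=\min(u(f),\mu(y))$ and $u(f\vee x)=\max(u(f),\mu(x))$. The other axioms follow from Theorem 1.

Conversely, let $K$ be the chain of proper upper sets of $X$, ordered by reverse inclusion. For $Z\in K$ put

$$T_Z^-=\{h:y\preceq h\text{ for some }y\in Z\},\qquad T_Z^+=\{h:h\not\preceq x\text{ for all }x\notin Z\}.$$

Both sets are upward closed for $\preceq$, and both grow when $Z$ is enlarged. The constants they contain are exactly those of $Z$.

They are also $Z$-determined. Let $h^{-1}(Z)\subseteq h'^{-1}(Z)$, and take $a,b$ from Lemma 3(b), so that $b<_P a$.

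- If $y\preceq h$ with $y\in Z$, we may assume $a\le_P y$. By **WCD**, $a\preceq h\wedge a\preceq h'\vee b$, so $a\preceq h'$ by **CS**.
- If $h'\preceq x$ with $x\notin Z$, we may assume $x\le_P b$. By **WDD**, $h\wedge a\preceq h'\vee b\preceq b$, so $h\preceq b$ by **CS**.

Now let $f\not\preceq g$, and take $Y$ and $T$ from Step 3 of Theorem 1. Then $T_Y^-\subseteq T\subseteq T_Y^+$. Put $T_Z=T_Z^-$ for $Z\subsetneq Y$, $T_Y=T$, and $T_Z=T_Z^+$ for $Z\supsetneq Y$. Each $T_Z$ is the acceptance set of a test $(Z,\mathcal U_Z)$ respecting $\preceq$.

If $Z\subseteq Z'$, then $T_Z\subseteq T_{Z'}$. Considering the acts $aAb$ with $a\in Z$ and $b\notin Z'$, we get $\mathcal U_Z\subseteq\mathcal U_{Z'}$. Lemma 2(b) therefore yields a criterion which is nondecreasing for $\preceq$ and has $u(f)>u(g)$. Its scale and utility function do not depend on $f,g$. When $X$ is finite, this utility function is an isomorphism onto the scale. □

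From now until the end of Section 6, let $|S|=n$ and let the consequences be ranked as $X=\{0<1<\dots<m\}$. A *$k$-test* is a test with $Y=\{k,\dots,m\}$, for $1\le k\le m$. In this setting the preferences have a canonical form.

**Proposition 4** *The relations satisfying the axioms of Theorem 1 are exactly those of the form*

$$f\preceq g\iff F_k\le_k G_k\ \text{ for }k=1,\dots,m,\tag{4}$$

*where each $\le_k$ is a preorder on events which contains inclusion and has $S\not\le_k\emptyset$. These preorders are unique. A $k$-test respects $\preceq$ if and only if its family $\mathcal U$ is upward closed for $\le_k$. Axiom* **CS** *holds if and only if, for all $A$ and all $k<m$,*

$$A\le_k\emptyset\Rightarrow A\le_{k+1}\emptyset,\qquad S\le_{k+1}A\Rightarrow S\le_k A.\tag{5}$$

*Proof.* Given the tests of Step 3, let $A\le_kB$ mean that $A\in\mathcal U\Rightarrow B\in\mathcal U$ for each $k$-test among them. Then (4) holds, and $S\not\le_k\emptyset$ because $k\not\preceq k-1$. Conversely, (4) is represented by the $k$-tests with families

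$$\mathcal U_{k,A}=\{B:A\le_kB\},\qquad A\not\le_k\emptyset .$$

Under (4), $A\le_kB$ is equivalent to $kA(k-1)\preceq kB(k-1)$. This gives uniqueness and the statement about $k$-tests.

Applying **CS** to $f=(k+1)A(k-1)$, with $(x,y)=(k-1,k)$ and then $(x,y)=(k,k+1)$, gives (5). Conversely, assume (5), and let $x<y$ and $f\wedge y\preceq x$. Then $F_{x+1}\le_{x+1}\emptyset$, so $F_j\subseteq F_{x+1}\le_j\emptyset$ for all $j>x$. Hence $f\preceq x$. The other half of **CS** is dual. □

We can now measure how far an incomplete preference may be from a single integral. Let $W=\binom n{\lfloor n/2\rfloor}$. Let $M$ be the number of $\{0,1\}$-valued monotonic measures on $S$, that is, the $n$-th Dedekind number minus two.

**Theorem 4** *Number of criteria:*

*(a) Under the axioms of Theorem 1, $\min(mW,M)$ criteria suffice. If $m\ge M$, some such preference requires $M$ criteria.*

*(b) Under the axioms of Theorem 3, $mW$ criteria with a common scale and utility function suffice. For all $m\ge1$ and $n\ge4$, some such preference requires at least $m\binom n{\lfloor (n-1)/2\rfloor}$ of them. For odd $n\geq5$ the worst case is thus exactly $mW$.*

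The proof borrows two devices from the dimension theory of ordered sets: chain partitions [Dilworth 1950] and the standard example of [Dushnik & Miller 1941].

*Proof.* (a) Tests with the same $\mathcal U$ merge into one criterion by Lemma 2(b), so $M$ criteria suffice. By the theorems of Sperner and Dilworth, $2^S$ is a union of $W$ chains. For fixed $k$, the families $\mathcal U_{k,A}$ with $A$ in one chain are nested, so $mW$ criteria suffice too.

For the lower bound, list all possible families as $\mathcal U_1,\dots,\mathcal U_M$ by nondecreasing cardinality, and put $\mathcal U_k=\mathcal U_M$ for $k>M$. Let $A\le_kB$ mean $A\in\mathcal U_k\Rightarrow B\in\mathcal U_k$. The only $k$-test respecting (4) has family $\mathcal U_k$. It must occur as a level test, since $k\not\preceq k-1$. If the tests for $j<k\le M$ belonged to one criterion, we would have $\mathcal U_j\supsetneq\mathcal U_k$, which is impossible.

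(b) Put $\mathcal U_j^+=\{B:B\not\le_j\emptyset\}$ and $\mathcal U_j^-=\{B:S\le_jB\}$. These families define $j$-tests respecting $\preceq$, and they are nonincreasing in $j$ by (5). Also $\mathcal U_k^-\subseteq\mathcal U_{k,A}\subseteq\mathcal U_k^+$.

Order $K=\{1,\dots,m\}\times\{0,\dots,n\}$ lexicographically, with $Y_{(j,i)}=\{j,\dots,m\}$. Take one of the at most $mW$ nonempty nested lists of $k$-tests from (a). Place it in decreasing order at the indices $(k,i)$, with repetitions if needed. Use $\mathcal U_j^+$ at the indices with $j<k$, and $\mathcal U_j^-$ at those with $j>k$. Lemma 2(b) gives a criterion whose scale and utility function are the same for all lists. This proves the upper bound.

For the lower bound, let $r=\lfloor(n-1)/2\rfloor$. Join each $r$-set to the $(r+1)$-sets that do not contain it. This bipartite graph is regular on each side, and the $r$-sets are no more numerous than the $(r+1)$-sets. So its maximum degree is the degree $d$ of the $r$-sets, and $d\ge r\binom{n-r}2\ge2$. By König's edge-coloring theorem, the graph splits into $d$ matchings, each covering all $r$-sets. Use two of them alternately to define injections $\varphi_1,\dots,\varphi_m$ with $A\not\subseteq\varphi_k(A)$ and $\varphi_k(A)\ne\varphi_{k+1}(A)$.

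Let $A\le_kB$ hold if $A=B$ or $|A|<|B|$, except when $|A|=r$ and $B=\varphi_k(A)$. These relations contain inclusion and satisfy (5). They are transitive, since two strict steps increase cardinality by at least two.

For each $k$ and each $r$-set $A$, a representing family must have a level test which is a $k$-test containing $A$ but not $\varphi_k(A)$. Being upward closed for $\le_k$, its family can only be

$$\{A\}\cup\{B:|B|>r,\ B\ne\varphi_k(A)\}.$$

Suppose that one criterion has two of these tests, indexed by $(j,A)\neq(k,A')$ with $j\le k$. Their families are nested and have the same cardinality, so they are equal. Hence $A=A'$ and $\varphi_j(A)=\varphi_k(A)$, which forces $k\ge j+2$. Since $\mu$ is strictly increasing, the level test at $\mu(j+1)$ is a $(j+1)$-test lying between the two, so it has this same family. But that family is not upward closed for $\le_{j+1}$, because $A\le_{j+1}\varphi_j(A)$. Thus $m\binom nr$ criteria are needed. □

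## 6 AXIOMATIZATION OF INCOMPLETE OPTIMISTIC AND PESSIMISTIC PREFERENCES

Dubois, Prade and Sabbadin obtain the possibilistic criteria by extending one dominance axiom from constant acts to all acts. The same change works without completeness.

**GDD** *General disjunctive dominance*: $g\preceq f$ and $h\preceq f\Rightarrow g\vee h\preceq f$.

**GCD** *General conjunctive dominance*: $f\preceq g$ and $f\preceq h\Rightarrow f\preceq g\wedge h$.

For a possibility distribution $\pi:S\to\{0,\dots,m\}$ with maximum $m$, put

$$QU^*_\pi(f)=\max_s\min(\pi(s),f(s)),\qquad QU_{*\pi}(f)=\min_s\max(m-\pi(s),f(s)).$$

These are the Sugeno integrals for the associated possibility and necessity measures. Sets of distributions also appear in [Dubois, Prade, & Rico 2013], where their lower envelope defines a single measure. Here they are combined by unanimity.

**Theorem 5** *The relation $\preceq$ is represented by a family of criteria $QU^*_\pi$ if and only if it satisfies* **Sav 1'**, **WS 3**, **WCD**, **GDD**, **Cut** *and* **CS**. *The same holds for $QU_{*\pi}$, with* **GCD** *and* **WDD** *in place of* **WCD** *and* **GDD**.

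*Proof.* Necessity follows from Theorem 3, since $QU^*_\pi$ preserves $\vee$.

For sufficiency, use (4) and (5). By **GDD**, $A\le_jC$ and $B\le_jC$ imply $A\cup B\le_jC$. So there is a largest event $c_j(C)$ with $c_j(C)\le_jC$. It satisfies $A\le_jC\iff A\subseteq c_j(C)$, and $c_j$ is a closure operator.

Let $f\not\preceq g$, say $F_k\not\le_kG_k$. Define

$$D_j=c_j(\emptyset)\ \ (j<k),\qquad D_k=c_k(G_k),\qquad D_j=c_j(D_{j-1})\ \ (j>k).$$

These events increase with $j$, by the first half of (5). We have $D_k\ne S$. If $D_j=S$ with $j>k$, then $S\le_jD_{j-1}$, so $S\le_{j-1}D_{j-1}$ by (5), and $D_{j-1}=S$. By induction, $D_m\ne S$.

Thus $\pi(s)=|\{j:s\notin D_j\}|$ is a possibility distribution. For every act $h$,

$$QU^*_\pi(h)\ge j\iff H_j\not\subseteq D_j\iff H_j\not\le_jD_j .$$

Hence $QU^*_\pi$ is nondecreasing for $\preceq$, and $QU^*_\pi(f)\ge k>QU^*_\pi(g)$.

For the pessimistic case, apply this result to the relation $f\preceq'g\iff m-g\preceq m-f$. This transformation exchanges the conjunctive and disjunctive axioms and preserves the others. □

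## 7 THE CASE OF PARTIALLY ORDERED CONSEQUENCES

When $X$ is not a chain, Theorem 1 requires a lattice and restricts the utility functions. Without these restrictions there is still an exact condition, but it involves arbitrarily many acts.

**Path** *Closure under paths*: $f\preceq g$ whenever, for every $Y\subseteq X$, some finite sequence of acts leads from $f$ to $g$ by steps $h\to h'$ with $h\preceq h'$ or $h^{-1}(Y)\subseteq h'^{-1}(Y)$.

**Proposition 5** *For arbitrary $S$ and $X$, a relation on $\mathcal F$ is represented by a family of Sugeno criteria if and only if it satisfies* **Path**.

*Proof.* Acceptance by a test $(Y,\mathcal U)$ respecting $\preceq$ propagates along the steps allowed for $Y$, which proves necessity. Conversely, if $f\not\preceq g$, choose $Y$ for which $g$ cannot be reached from $f$. This $Y$ is proper. Apply Lemma 3(a) to the set of acts reachable from $f$. □

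We now show that **Path** cannot be replaced by finitely many axioms of the usual kind. A *first-order axiom* is a sentence quantifying over states, events, consequences and acts. It may use $\preceq$, together with any operations and relations whose meaning depends only on $S$ and the ordered set $X$. All the axioms of Sections 2 to 6 are of this kind.

**Theorem 6** *Fix a finite ordered set $X$ with a worst and a best element. Consider the relations on $X^S$, for finite $S$, that induce the given order on $X$. Those represented by a family of Sugeno criteria can be characterized by finitely many first-order axioms if and only if $X$ is a chain.*

For a chain this is Theorem 1. For the converse we use the theorem of [Furst, Saxe, & Sipser 1984] and [Ajtai 1983]: the parity of $N$ bits cannot be computed by Boolean circuits of bounded depth and size polynomial in $N$, with negations and with AND and OR gates of unbounded fan-in. Suppose that $X$ is not a chain. The proof takes five steps.

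**Step 1.** *A system of events.*

Remove the least element of $X$ repeatedly, as long as there is one. Let $c$ be the last element removed. What remains is an upper set $Y_0$, lying above $c$, with minimal elements $a_1,\dots,a_p$, where $p\ge2$. Every upper set of $X$ either contains $c$ and $Y_0$, or is included in $Y_0$.

Given $N\ge2$, put $\ell=\max(p,\lceil\log_2(2N+2)\rceil)$, $q=4^p$ and $S=\{1,\dots,\ell\}\times\{1,\dots,q\}$. Identify a word of length $\ell$ on $q$ letters with its graph, an event of size $\ell$. A word agrees in at least $\ell/p$ positions with at most $2^\ell q^{\ell-\ell/p}=q^\ell/2^\ell$ words. A greedy choice therefore gives events $A_v$ of size $\ell$, for $v\in V=\{0,\dots,N\}\times\{0,1\}$, such that

$$|A_v\cap A_w|<\ell/p\quad\text{for }v\ne w .$$

Let $\Gamma$ consist of all arcs $((i-1,\varepsilon),(i,\varepsilon'))$ on $V$, and of one more arc from $v_0=(0,0)$ to $v_1=(N,1)$. For $z\in\{0,1\}^N$, let $E\subseteq\Gamma$ consist of the arcs $((i-1,\varepsilon),(i,\varepsilon+z_i\bmod2))$. There is a path in $E$ from $v_0$ to $v_1$ exactly when $z$ has odd parity.

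**Step 2.** *A preference $\preceq_z$.*

Define two relations on events:

- $P\trianglelefteq Q$ if $P\subseteq Q$, or if $P\subsetneq A_v$ and $A_w\subseteq Q$ for some $(v,w)\in\Gamma$;
- $P\,R\,Q$ if $P=Q$, or $|P|<|Q|$, or $(P,Q)=(A_v,A_w)$ for some $(v,w)\in E$.

The first is a preorder, because no $A_w$ is a proper subset of any $A_v$. Put $h\preceq_zh'$ if $h^{-1}(Y_0)\,R\,h'^{-1}(Y_0)$ and

$$h^{-1}(Y)\trianglelefteq h'^{-1}(Y)\quad\text{for every upper set }Y\ne Y_0.\tag{6}$$

Both relations contain inclusion, and neither relates $S$ to $\emptyset$. So $\preceq_z$ induces the given order on $X$.

**Step 3.** *If $z$ has even parity, $\preceq_z$ is representable.*

Suppose that (6) holds, with $h^{-1}(Y_0)=A_v$, $h'^{-1}(Y_0)=A_w$ and $v\ne w$. We claim that $(v,w)\in\Gamma$. The sets $Y_i=\{x:x\ge_P a_i\}$ are strictly included in $Y_0$ and cover it. So some $P=h^{-1}(Y_i)\subseteq A_v$ has at least $\ell/p$ elements, and $P\trianglelefteq A_w$ by (6). The event $P$ lies in no $A_{v'}$ with $v'\ne v$. The definition of $\trianglelefteq$ then gives the claim.

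The transitive closure of $R$ adds only pairs $(A_v,A_w)$ such that a path in $E$ leads from $v$ to $w$. For even parity, any such $(v,w)$ that lies in $\Gamma$ already lies in $E$. By the claim, replacing $R$ by its transitive closure does not change $\preceq_z$.

Thus $\preceq_z$ is defined by one preorder containing inclusion for each upper set $Y$. It is represented by the tests $(Y,\mathcal U)$ in which $\mathcal U$ is a principal upper set of the corresponding preorder, not containing $\emptyset$.

**Step 4.** *If $z$ has odd parity, $\preceq_z$ is not representable.*

Let $h_v$ equal $c$ outside $A_v$ and take exactly the values $a_1,\dots,a_p$ on $A_v$. Let $g_v=x^*A_vc$. For $(v,w)\in\Gamma$, the pair $(h_v,g_w)$ satisfies (6). Indeed, both preimages are $S$ if $c\in Y$. If $\emptyset\ne Y\subsetneq Y_0$, then $Y$ omits some $a_i$, so $h_v^{-1}(Y)\subsetneq A_v$, while $g_w^{-1}(Y)=A_w$. Hence, for arcs of $\Gamma$, $h_v\preceq_zg_w$ holds exactly when $(v,w)\in E$. In particular, $h_{v_0}\not\preceq_zg_{v_1}$.

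Let a test $(Y,\mathcal U)$ respect $\preceq_z$ and accept $h_{v_0}$. Then $Y$ is a nonempty upper set, and the test accepts $g_{v_1}$ in each of the three possible cases.

- If $c\in Y$, then $g_{v_1}^{-1}(Y)=S$.
- If $Y=Y_0$, then $A_v\in\mathcal U$ implies $A_w\in\mathcal U$ for $(v,w)\in E$. Following the path from $v_0$ gives $A_{v_1}\in\mathcal U$.
- If $Y\subsetneq Y_0$, choose a state where $h_{v_0}$ equals some $a_i\notin Y$, and lower this value to $c$. The new act $h$ is still accepted. The pair $(h,g_{v_1})$ still satisfies (6), and $|h^{-1}(Y_0)|=\ell-1$. So $h\preceq_zg_{v_1}$.

By Lemma 2(a), no family of criteria represents $\preceq_z$.

**Step 5.** *Conclusion.*

Since $X$ is fixed and $|S|=O(\log N)$, the numbers of states, events and acts are polynomial in $N$. For given $h,h'$, the truth value of $h\preceq_zh'$ is a constant, a bit $z_i$, or the negation of a bit. All other atomic statements are independent of $z$. Replacing quantifiers by AND and OR gates turns any finite list of first-order axioms into circuits of bounded depth and polynomial size. If the axioms characterized representability, these circuits would decide parity by Steps 3 and 4, which is impossible. □

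## 8 CONCLUDING REMARKS

The decision-theoretic justification of the Sugeno integral needs neither completeness nor finiteness. The cut rule takes over the role that separation of convex sets plays for expected utility, and a single further axiom distinguishes imprecise beliefs from imprecise tastes. Theorem 6 marks the limit of this approach. Already for the four-element Boolean lattice of consequences, the condition on utility functions in Theorem 1 cannot be dropped while keeping a finite first-order axiomatization.

Two questions are left open. For even $n$, the bounds of Theorem 4(b) differ by a factor $1+2/n$. For acts with infinitely many values, Theorem 2 provides a lattice-valued integral, and we have not determined when it can be replaced by a family of chain-valued ones.

## References

[Ajtai 1983] Ajtai, M. 1983. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24:1–48.

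[Aumann 1962] Aumann, R. J. 1962. Utility theory without the completeness axiom. *Econometrica* 30:445–462.

[Bewley 2002] Bewley, T. 2002. Knightian decision theory. Part I. *Decisions in Economics and Finance* 25:79–110.

[Bouyssou, Marchant, & Pirlot 2009] Bouyssou, D.; Marchant, T.; and Pirlot, M. 2009. A conjoint measurement approach to the discrete Sugeno integral. In *The Mathematics of Preference, Choice and Order*. Springer.

[Cardin & Couceiro 2009] Cardin, M., and Couceiro, M. 2009. Invariant functionals on completely distributive lattices. arXiv:0911.0903.

[Cederquist & Coquand 2000] Cederquist, J., and Coquand, T. 2000. Entailment relations and distributive lattices. In *Logic Colloquium '98*, Lecture Notes in Logic 13.

[Chateauneuf, Grabisch, & Rico 2008] Chateauneuf, A.; Grabisch, M.; and Rico, A. 2008. Modeling attitudes toward uncertainty through the use of the Sugeno integral. *Journal of Mathematical Economics* 44:1084–1099.

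[Couceiro et al. 2016] Couceiro, M.; Dubois, D.; Prade, H.; and Waldhauser, T. 2016. Decision-making with Sugeno integrals. *Order* 33:517–535.

[Couceiro & Marichal 2010] Couceiro, M., and Marichal, J.-L. 2010. Characterizations of discrete Sugeno integrals as polynomial functions over distributive lattices. *Fuzzy Sets and Systems* 161:694–707.

[Dilworth 1950] Dilworth, R. P. 1950. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51:161–166.

[Dubois, Prade, & Rico 2013] Dubois, D.; Prade, H.; and Rico, A. 2013. Qualitative capacities as imprecise possibilities. In *Lecture Notes in Artificial Intelligence* 7958, 169–180.

[Dubois, Prade, & Sabbadin 1998] Dubois, D.; Prade, H.; and Sabbadin, R. 1998. Qualitative decision theory with Sugeno integrals. In *Proc. UAI'98*. arXiv:1301.7372.

[Dubra, Maccheroni, & Ok 2004] Dubra, J.; Maccheroni, F.; and Ok, E. A. 2004. Expected utility theory without the completeness axiom. *Journal of Economic Theory* 115:118–133.

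[Dushnik & Miller 1941] Dushnik, B., and Miller, E. W. 1941. Partially ordered sets. *American Journal of Mathematics* 63:600–610.

[Furst, Saxe, & Sipser 1984] Furst, M.; Saxe, J. B.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17:13–27.

[Galaabaatar & Karni 2013] Galaabaatar, T., and Karni, E. 2013. Subjective expected utility with incomplete preferences. *Econometrica* 81:255–284.

[Greco, Matarazzo, & Słowiński 2004] Greco, S.; Matarazzo, B.; and Słowiński, R. 2004. Axiomatic characterization of a general utility function and its particular cases in terms of conjoint measurement and rough-set decision rules. *European Journal of Operational Research* 158:271–292.

[Halaš, Mesiar, & Pócs 2016] Halaš, R.; Mesiar, R.; and Pócs, J. 2016. Congruences and the discrete Sugeno integrals on bounded distributive lattices. *Information Sciences* 367–368:443–448.

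[Nau 2006] Nau, R. 2006. The shape of incomplete preferences. *Annals of Statistics* 34:2430–2448.

[Scott 1974] Scott, D. 1974. Completeness and axiomatizability in many-valued logic. In *Proceedings of the Tarski Symposium*. American Mathematical Society.

[Zapico 1999] Zapico, A. 1999. Axiomatic foundations for qualitative/ordinal decisions with partial preferences. In *Proc. IJCAI'99*.
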